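# A note on the number of Newton steps saved by alternative second-order models in barrier function methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter of a logarithmic barrier function is reduced from $\mu$ to $\nu$, Conn, Gould and Toint compute the first Newton step from an alternative model which retains the old multiplier estimates. We ask how much such steps save when steplengths may be chosen freely. Consider a nondegenerate minimizer, a small $\mu$, the value $\nu=\mu^p$, and an inner iteration in which at most $j$ alternative steps precede the standard ones. If $1<p<2j+2$, and the Hessian of the objective is positive semidefinite or is nonsingular on the tangent space, explicit steplengths solve the subproblem in a bounded number of steps. If $p>2j+2$, the least possible number of steps is $\Theta(\mu^{2j+2-p})$ on a class of strongly convex problems with a curved active constraint, provided that the stopping tolerance is a small enough multiple of the barrier parameter. This class contains almost every strictly convex trust-region problem with a boundary solution and at least $j+2$ variables. On it, each alternative step raises the critical exponent by exactly two.

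**Keywords:** barrier functions, Newton's method, extrapolation, linesearches.

**Mathematics Subject Classifications:** 65K05, 90C30

## 1 Introduction

This note is concerned with the problem

$$\underset{x\in\Re^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m,\tag{1.1}$$

and its traditional barrier function

$$\Psi(x,\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x).\tag{1.2}$$

Suppose that one inner iteration has ended at a point $x^{(0)}$ which passes the test

$$\|\nabla_x\Psi(x,\mu)\|\le\kappa\mu,\tag{1.3}$$

where $\kappa\in(0,1]$ is fixed. The next must pass the same test with $\mu$ replaced by some $\nu<\mu$.

M. H. Wright (1995) showed that the full Newton step for $\Psi(\cdot,\nu)$ from $x^{(0)}$ is usually infeasible. Conn *et al.* (1994) removed this difficulty by building the first model Hessian from the old multiplier estimates $\mu/c_i(x^{(0)})$. Related extrapolations are due to Fiacco and McCormick (1968), Gould (1989) and Dussault (1995), and the primal-dual version is analysed by Gould *et al.* (2001). Conn *et al.* remark that a better linesearch than theirs might help, and report that additional alternative steps did not. These remarks suggest a question. If the best possible steplengths are used throughout, how many Newton steps does an alternative step save, and do further ones save any more?

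The closest results that we know are of two kinds. For linear objective functions, Wright and Jarre (1999) showed that a shortened standard step is effective, and S. J. Wright (2001) obtained superlinear convergence. For self-concordant convex problems, $O(m\mu/\nu)$ damped steps reach the region of quadratic convergence (see den Hertog *et al.*, 1992, and Nesterov and Nemirovskii, 1994). When $\nu=\mu^p$ with $p>1$, the latter bound grows like $\mu^{1-p}$.

We answer the question near nondegenerate minimizers. Allow $j$ alternative steps, followed by standard ones. Under a mild condition on $\nabla_{xx}f$, a bounded number of steps suffices when $1<p<2j+2$. Now suppose that $f$ is strongly convex, that each constraint is affine or strongly concave, and that some active constraint is of the second kind. If a further nonvanishing condition holds and $\kappa$ is small, the optimal number of steps for $p>2j+2$ is $\Theta(\mu^{2j+2-p})$. For instance, when $\nu=\mu^3$, the standard method needs at least a multiple of $1/\mu$ steps on such problems, whatever its linesearch. Changing the first direction alone makes a bounded number possible.

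Notation and assumptions are collected in Section 2. We motivate and state the result in Section 3, prove it in Section 4, and verify its assumptions for trust-region problems in Section 5.

## 2 Notation

We write $g=\nabla_xf$, $a_i=\nabla_xc_i$ and $H(x,\lambda)=\nabla_{xx}f-\sum_i\lambda_i\nabla_{xx}c_i$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The following are assumed throughout.

**AS1.** The functions $f$ and $c_i$ are three times continuously differentiable near a Kuhn-Tucker point $x^*$, whose multipliers are $\lambda^*$ and whose active set $\mathcal A$ is nonempty.

**AS2.** The Jacobian $A(x)$ of the constraints in $\mathcal A$ has full row rank at $x^*$, and $\lambda_i^*>0$ for $i\in\mathcal A$. The matrix $W=H(x^*,\lambda^*)$ is positive definite on the null space of $A_*=A(x^*)$.

Let the columns of $Z$ be an orthonormal basis of this null space, and put $Q=\nabla_{xx}f(x^*)$. We work in a small closed ball $\mathcal B$ about $x^*$. A strictly feasible $x\in\mathcal B$ which satisfies (1.3) is called *$\mu$-acceptable*.

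The constants implied by $O$, $\Omega$ and $\Theta$, and those denoted by $C$, may depend on the problem, on $j$ and $p$, and on constants in the hypotheses. They do not depend on $\mu$, $\nu$, $\kappa$, the iterates or the steplengths. All statements are for sufficiently small $\mu$ and $0<\nu\le\mu$.

Define

$$F(x,\lambda)=\Big(g(x)-\sum_{i=1}^m\lambda_ia_i(x),\ \big(\lambda_ic_i(x)\big)_{i=1}^m\Big),$$

and let $J$ be its Jacobian. By AS2, $J_*=J(x^*,\lambda^*)$ is nonsingular, so $F$ is a local diffeomorphism. The equation $F=(0,\nu e)$ defines the trajectory $x(\nu)$. We put $(\dot x,\dot\lambda)=J_*^{-1}(0,e)$, so that $\lambda_i^*a_i(x^*)^T\dot x=1$ for $i\in\mathcal A$.

If $x$ is $\mu$-acceptable and $\lambda_i=\mu/c_i(x)$, the rank condition shows that $\lambda$ is close to $\lambda^*$. Since $F(x,\lambda)=(\nabla_x\Psi(x,\mu),\mu e)$, it follows that

$$(x,\lambda)=(x^*,\lambda^*)+\mu(\dot x,\dot\lambda)+O(\kappa\mu+\mu^2).\tag{2.1}$$

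## 3 Motivation

The class of directions considered by Conn *et al.* (1994) is given by

$$\Big(H(x,\lambda)+\sum_{i=1}^m\frac{\lambda_i}{c_i(x)}a_i(x)a_i(x)^T\Big)\delta x=-\nabla_x\Psi(x,\nu),\tag{3.1}$$

or, equivalently, by

$$J(x,\lambda)(\delta x,\delta\lambda)=(0,\nu e)-F(x,\lambda).\tag{3.2}$$

A *step* replaces $x$ by a strictly feasible point $x+\alpha\,\delta x$, for any $\alpha>0$. It is *standard* if $\lambda_i=\nu/c_i(x)$, and *alternative* if $\lambda_i=\lambda_i^A=\mu/c_i(x^{(0)})$.

Given a $\mu$-acceptable $x^{(0)}$, we let $N_j$ be the least number of steps which reach a $\nu$-acceptable point, when at most $j$ alternative steps are followed by standard ones. The minimum is over all steplengths, and descent is not required. A lower bound on $N_j$ therefore applies to every linesearch.

The following informal picture explains what we shall prove. Suppose that standard steps begin at a distance $\rho\gg\nu$ from $x^*$. Their multiplier estimates are far too small, so the model all but omits the curvature of the constraints. Short steps preserve feasibility, but the iterates typically arrive at the boundary while still a distance $\Theta(\rho)$ from $x^*$.

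The region in which Newton's method converges quickly extends about $\sqrt\nu$ along the boundary. If $\rho\ll\sqrt\nu$, no harm is done. If $\rho\gg\sqrt\nu$, the iterates must follow a curved boundary in chords of average length $O(\nu/\rho)$, which takes about $\rho^2/\nu$ steps. Each alternative step can reduce $\rho$ by a factor of order $\mu$ before this begins.

To be precise, we need some further assumptions, each used only where stated.

**AS3.** Either $Q$ is positive semidefinite or $Z^TQZ$ is nonsingular.

**AS4.** The functions $f$ and $c_i$ are three times continuously differentiable on $\Re^n$, $f$ is strongly convex, and each $c_i$ is affine or strongly concave. The set $\mathcal C$ of strongly concave constraints in $\mathcal A$ is nonempty.

The last assumption prevents a fortunate cancellation from aiming the standard steps at $x^*$. Let $\Pi$ extract the $x$-part of a vector $(x,\lambda)$, and define the matrix $E(t)$ by

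$$E(t)z=\Pi J_*^{-1}\big(F_{x\lambda}[z,\dot\lambda]+\tfrac12tF_{xx}[z,\dot x]\big),\tag{3.3}$$

where the derivatives are taken at $(x^*,\lambda^*)$.

**AS5($j$).** For all $t_k\in[-1,1]$ and all real pairs $(\sigma_k,\tau_k)\ne(0,0)$,

$$Z^TQ\,\big(\sigma_{j-1}I+\tau_{j-1}E(t_{j-1})\big)\cdots\big(\sigma_0I+\tau_0E(t_0)\big)\,\dot x\ne0.$$

For $j=0$ this reads $Z^TQ\dot x\ne0$. Clearly AS5($j$) implies AS5($k$) for $k<j$. The pairs may be normalized, so by compactness the condition survives small changes in the derivatives of the problem functions at $x^*$.

**Theorem 3.1.** *Suppose that AS1 and AS2 hold, and fix $j\ge0$. Let $\mu$ be sufficiently small and let $x^{(0)}$ be $\mu$-acceptable.*

*(i) If AS3 holds and $\nu=\mu^p$, where $1<p<2j+2$ is fixed, then $N_j=O(1)$. This is achieved by steplengths which depend only on $\mu$, $p$ and $j$.*

*(ii) If AS4 holds and $\nu\le\mu^{2j+2}$, then $N_j=O\big(\mu^{2j+2}/\nu+\log(1/\mu)\big)$.*

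*(iii) If AS4 and AS5($j$) hold, $\kappa$ is sufficiently small and $\nu\le\mu^{2j+2}$, then $N_j=\Omega(\mu^{2j+2}/\nu)$.*

*In particular, under the assumptions of (iii), $N_j=\Theta(\mu^{2j+2-p})$ when $\nu=\mu^p$ and $p>2j+2$.*

## 4 Steps and steplengths

We first determine how close to $x^*$ the alternative steps can take us. We then count the standard steps which remain.

### 4.1 The alternative steps

Let $x$ be strictly feasible, with $z=x-x^*=O(\mu)$, and put $l=\lambda^A-\lambda^*=O(\mu)$. As $F$ is affine in $\lambda$, (3.2) gives

$$J(x,\lambda^A)(z+\delta x,\ l+\delta\lambda)=(0,\nu e)+F_x(x,\lambda^*)z-F(x,\lambda^*)+F_{x\lambda}(x)[z,l].$$

Now $J(x,\lambda^A)^{-1}=J_*^{-1}+O(\mu)$. Taylor's theorem therefore shows that $l+\delta\lambda=O(\mu)$ and

$$z+\delta x=\nu\dot x+\Pi J_*^{-1}\big(F_{x\lambda}[z,l]+\tfrac12F_{xx}[z,z]\big)+O(\mu\nu)+o(\mu\|z\|).\tag{4.1}$$

**Lemma 4.1.** *Let $\theta\in(0,\frac12]$, with $\mu/\theta$ sufficiently small, and suppose that $\rho=\theta^j\mu\ge\nu$. Then $j$ alternative steps, with lengths depending only on $\mu$, $\nu$ and $\theta$, lead to a point at which*

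$$\|x-x^*\|=O(\rho)\quad\text{and}\quad\lambda_i^*c_i(x)=\rho\big(1+O(\mu/\theta)\big),\quad i\in\mathcal A.$$

*The constants are independent of $\theta$.*

**Proof.** Let $\rho_k=\theta^k\mu$, and define $\alpha_k\in(0,1]$ by $(1-\alpha_k)\rho_k+\alpha_k\nu=\rho_{k+1}$. Then $1-\alpha_k\le\theta$. Write the $k$-th iterate as $x^*+\rho_k(\dot x+\xi_k)$. By (2.1), $\xi_0=O(1)$. Also $\lambda_i^*c_i(x^{(0)})=\mu\lambda_i^*/\lambda_i^A=\mu+O(\mu^2)$ for $i\in\mathcal A$, so that $A_*\xi_0=O(\mu)$.

If $\xi_k=O(1)$, then (4.1) gives

$$\xi_{k+1}=\frac{1-\alpha_k}{\theta}\,\xi_k+O(\mu/\theta).$$

Hence $\xi_k=O(1)$ and $A_*\xi_k=O(\mu/\theta)$ for $k\le j$. Expanding $c_i$ about $x^*$ gives the stated estimates at each iterate, with $\rho_k$ in place of $\rho$. In particular, each iterate is strictly feasible. ∎

The next result shows that, under AS4 and AS5($j$), no steplengths do essentially better.

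**Lemma 4.2.** *Under the assumptions of Theorem 3.1(iii), there is a constant $\gamma>0$ such that every point $x^*+z$ reached by at most $j$ alternative steps satisfies*

$$\gamma\mu^{j+1}\le\|z\|\le\mu/\gamma\quad\text{and}\quad\|Z^TQz\|\ge\gamma\|z\|.$$

**Proof.** Let the iterates be $x^*+z_k$ and the steplengths $\alpha_k$. Put

$$\omega_k=\big((1-\alpha_k)^2+\alpha_k^2\mu^2\big)^{1/2}\ge\frac\mu2,\qquad\sigma_k=\frac{1-\alpha_k}{\omega_k},\qquad\tau_k=\frac{\alpha_k\mu}{\omega_k}.$$

Define $P_k=\prod_{i<k}\omega_i$ and $t_k=\prod_{i<k}(1-\alpha_i)$. Let $w_0=\dot x$ and $w_{k+1}=(\sigma_kI+\tau_kE(t_k))w_k$. We show by induction on $k\le j$ that $\alpha_i<2$ for $i<k$, and that

$$z_k=\mu\big(t_k\dot x+O(\epsilon)\big)\quad\text{and}\quad z_k=\mu P_k\big(w_k+O(\epsilon)\big),\tag{4.2}$$

where $\epsilon=\kappa+o(1)$ as $\mu\to0$. For $k=0$ this is (2.1).

Suppose that the claim holds for $k$. Then $|t_i|\le1$ for $i\le k$, and $P_k=O(1)$. Since $\sigma_i^2+\tau_i^2=1$, AS5($j$) and compactness show that $\|w_k\|$ and $\|Z^TQw_k\|$ are both $\Theta(1)$. For small $\epsilon$, therefore,

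$$\|z_k\|=\Theta(\mu P_k),\qquad\|Z^TQz_k\|=\Theta(\mu P_k),\qquad P_k\ge(\mu/2)^k.\tag{4.3}$$

Now let $k<j$. Then (4.3) gives $\nu=O(\mu^2\|z_k\|^2)$. Combining (2.1), (3.3), (4.1) and the first part of (4.2), we obtain

$$z_k+\delta x=\mu E(t_k)z_k+O(\epsilon\mu\|z_k\|).\tag{4.4}$$

In particular, $\|\delta x\|\ge\frac12\|z_k\|$. Take $i\in\mathcal C$, and let $\beta>0$ be a modulus of strong concavity common to all the constraints in $\mathcal C$. The second block of (3.2) gives

$$a_i^T\delta x=\frac{\nu-c_i(\lambda_i^A+\delta\lambda_i)}{\lambda_i^A}\le C\nu-\tfrac12c_i.$$

The new value of $c_i$ is thus at most

$$(1-\tfrac12\alpha_k)c_i+C\alpha_k\nu-\tfrac18\beta\alpha_k^2\|z_k\|^2,$$

which is negative if $\alpha_k\ge2$. Hence $\alpha_k<2$.

Finally, $z_{k+1}=(1-\alpha_k)z_k+\alpha_k(z_k+\delta x)$. By (4.4), this equals both

$$(1-\alpha_k)z_k+O(\mu^2)\quad\text{and}\quad\omega_k\big[(\sigma_kI+\tau_kE(t_k))z_k+O(\epsilon\|z_k\|)\big].$$

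This gives (4.2) for $k+1$. The lemma follows from (4.3). ∎

### 4.2 The standard equations

From now on $d$ denotes the standard direction, and the vectors $c$ and $\lambda^*$ are restricted to $\mathcal A$. We absorb the inactive constraints into $f_\nu=f-\nu\sum_{i\notin\mathcal A}\log c_i$. For $i\in\mathcal A$, let

$$u_i=\nu/c_i\quad\text{and}\quad y_i=\lambda_i^*c_i/\nu,$$

and define

$$D=\operatorname{diag}(\nu/c_i^2),\qquad G=\nabla_{xx}f_\nu-\sum_{i\in\mathcal A}u_i\nabla_{xx}c_i,\qquad r=\nabla_xf_\nu-A^T\lambda^*.$$

Then $r=O(\|x-x^*\|+\nu)$ in $\mathcal B$. With $v=Ad$ and $\ell=u-Dv$, the standard equations become

$$Gd+r=A^T(\ell-\lambda^*),\qquad v_i=c_i(1-\ell_i/u_i).\tag{4.5}$$

We measure the region of fast convergence in the norm

$$|z|_\nu=\|A_*z\|/\nu+\|z\|/\sqrt\nu.$$

The following lemma is a variant of the local analysis of S. J. Wright (2001).

**Lemma 4.3.** *We have $z^T\nabla_{xx}\Psi(x(\nu),\nu)z=\Theta(\nu|z|_\nu^2)$. If $\epsilon=|x-x(\nu)|_\nu$ is below a suitable constant, then $x$ is strictly feasible, $\|\nabla_x\Psi(x,\nu)\|=O(\epsilon)$ and $|x+d-x(\nu)|_\nu=O(\epsilon^2)$.*

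**Proof.** When $\epsilon\le1$ we have $\|x-x^*\|=O(\sqrt\nu)$, and hence $a_i(x)^Tz=O(\nu|z|_\nu)$ for $i\in\mathcal A$. For small $\epsilon$ it follows that these $c_i(x)$ are $\Theta(\nu)$. Term-by-term differentiation then shows that the second and third derivatives of $\Psi/\nu$ along $z$ are $O(|z|_\nu^2)$ and $O(|z|_\nu^3)$.

At $x(\nu)$,

$$z^T\nabla_{xx}\Psi\,z\ge z^TWz-O(\nu)\|z\|^2+\Omega(1/\nu)\|A_*z\|^2,$$

and the right-hand side is $\Omega(\nu|z|_\nu^2)$ by AS2. The usual error estimate for Newton's method therefore holds in this norm, with constants independent of $\nu$. Lastly, $|z^T\nabla_x\Psi(x,\nu)|=O(\nu\epsilon|z|_\nu)=O(\epsilon\|z\|)$. ∎

### 4.3 Reductions below the critical exponent

When $\|x-x^*\|\ll\sqrt\nu$ and the $y_i$ are large and nearly equal, a short standard step acts on them approximately as a scalar quadratic.

**Lemma 4.4.** *Suppose that AS3 holds, that $\|x-x^*\|=O(\rho)$, and that $\rho^2\le\delta\nu$. Suppose also that $|y_i/y-1|\le\eta$ for $i\in\mathcal A$, where $\delta$, $\eta$ and $1/y>0$ are sufficiently small. Then $d$ is well defined. For $0<\alpha\le2/y$, the point $x^+=x+\alpha d$ satisfies $\|x^+-x^*\|=O(\rho)$ and*

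$$y_i^+=y_i(1+\alpha-\alpha y_i)+O(\delta y),\quad i\in\mathcal A.\tag{4.6}$$

**Proof.** Put $t=1/y$. Since $c=O(\rho)$, we have $\nu y=O(\rho)$, and so $\rho y=O(\delta)$. Thus

$$G=(1-t)Q+tW+O\big(t(\eta+\delta)\big).$$

The matrix $Z^TWZ$ is positive definite, so it and $Z^TQZ$ can be diagonalized by a single congruence. This shows that the inverse of $Z^T((1-t)Q+tW)Z$ exists and is $O(y)$ for small $t$. Let $Z_x=Z+O(\rho)$ be a basis of the null space of $A(x)$. Then $G_Z=Z_x^TGZ_x$ also has an inverse which is $O(y)$.

By AS3, there is a fixed matrix $K$ for which $Z^TQ=Z^TQZK$. Hence $Z_x^TG=G_ZK+O(t)$. Given a solution of (4.5), write $d=Z_xw+d'$ with $d'=O(\|v\|)$. Multiplication of the first equation by $Z_x^T$ gives

$$G_Z(w+Kd')=O(\|r\|+t\|v\|).$$

It follows that

$$\|d\|+\|\ell-\lambda^*\|=O(\rho y+\|v\|).\tag{4.7}$$

This estimate is immediate if the null space is trivial.

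Since $D^{-1}=O(\rho y)$, the second equation in (4.5) gives $\|v\|=O(\rho y(1+\|\ell\|))$. For small $\delta$, this and (4.7) imply that $\ell=\lambda^*+O(\delta)$ and $d=O(\rho y)$.

For a solution of the homogeneous Newton equations, the same argument gives $d=O(\|v\|)$ and $\|v\|=O(\delta\|v\|)$, and thus $d=0$. The Newton matrix is therefore nonsingular.

Finally, $\alpha d=O(\rho)$, so $c_i(x^+)=c_i+\alpha v_i+O(\rho^2)$. Multiplying by $\lambda_i^*/\nu$ and using (4.5), we obtain (4.6). ∎

We now alternate steps that go almost to the boundary with steps that go about half way. This device was used for the affine scaling method in linear programming by Tsuchiya and Monteiro (1996).

**Proof of Theorem 3.1(i).** If $j=0$, let $\rho=\mu$ and $\theta=\frac12$. Otherwise choose $p_0$ with

$$\max(1,p/2)<p_0<\min(p,j+1),$$

and let $\theta=\mu^{(p_0-1)/j}$, so that $\rho=\mu^{p_0}$. In either case $\nu/\rho$ and $\rho^2/\nu$ are positive powers of $\mu$. By Lemma 4.1, there is a $b\in(0,1)$, depending only on $p$ and $j$, such that after the alternative steps

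$$\|x-x^*\|=O(\rho),\qquad\rho^2\le\delta\nu,\qquad y_i=y\big(1+O(\delta)\big),\tag{4.8}$$

where $\delta=\mu^b$ and $y=\rho/\nu$. Fix an integer $M\ge1$, independent of $\mu$, for which $R=(\rho/\nu)^{1/M}\le\delta^{-1/2}$. Note that $R\to\infty$ as $\mu\to0$.

Take a standard step with $\alpha=(1-1/R)/(y-1)$, and replace $y$ by $y/R$. By (4.6), we then have $y_i=y(1+O(\delta^{1/2}))$. Follow this by a step with $\alpha=1/(2y-1)$, for which (4.6) reads

$$y_i^+=\frac{y^2-(y_i-y)^2}{2y-1}+O(\delta y).$$

Thus (4.8) is restored if $y$ is replaced by $y^2/(2y-1)$, which lies in $[y/2,y]$.

Perform $M-1$ such pairs of steps. We have $y\ge R/2^{M-1}$ throughout, so Lemma 4.4 applies each time and all the iterates are strictly feasible. At the end $y\le R$, and one further step with $\alpha=1/y$ gives $y_i=1+O(\delta^{1/2})$.

At this point $\|x-x^*\|=O(\rho)=O(\sqrt{\delta\nu})$, and

$$A_*(x-x(\nu))=c(x)-c(x(\nu))+O(\rho^2)=O(\delta^{1/2}\nu).$$

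Hence $|x-x(\nu)|_\nu=O(\mu^{b/2})$. By Lemma 4.3, $k$ unit steps reduce the gradient to $O(\mu^{2^{k-1}b})$. For small $\mu$, this is below $\kappa\nu$ once $2^{k-1}b>p$. ∎

### 4.4 The approach to the boundary

We assume AS4 for the rest of Section 4, and define

$$h=\lambda^{*T}c,\qquad\pi=\min(1,h^2/\nu),\qquad U=\max_{i\in\mathcal C}u_i.$$

**Lemma 4.5.** *If $\mathcal B$ is small enough, there is a constant $Y_0\ge1$ such that the following hold at every strictly feasible $x\in\mathcal B$.*

*(a) $\|\ell\|=O(1+U)$.*

*(b) $\|x-x^*\|=O\big((1+U)\|d\|+\nu\big)$.*

*(c) If $U\le1$ and $h\ge Y_0\nu$, then $\lambda^{*T}v\le-\pi/C$, $\|v\|=O(\pi)$ and $\|d\|=O(\pi+\|x-x^*\|)$.*

**Proof.** By AS4, all the eigenvalues of $G$ are $\Theta(1+U)$. So are those of $B=(AG^{-1}A^T)^{-1}$. Put $r'=BAG^{-1}r=O(\|r\|)$. Eliminating $d$ from (4.5), and using $u=Dc$, we find that

$$\ell=\lambda^*+r'+Bv,\qquad(D+B)v=Dc-\lambda^*-r',\qquad\|d\|=O(\|v\|+\|r\|).\tag{4.9}$$

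Both $(D+B)^{-1}$ and $(D+B)^{-1}D=I-(D+B)^{-1}B$ are $O(1)$. Thus $v=O(1)$, and (a) follows.

In proving (b), we may suppose that $(1+U)\|d\|\le\|x-x^*\|$. Then (4.5) shows that $\ell$ is close to $\lambda^*$, and in particular that $\ell_i\ge\lambda_i^*/2$. For each $i\in\mathcal A$, therefore, either $c_i\le4\nu/\lambda_i^*$ or $v_i\le-c_i$. Hence $c=O(\nu+\|d\|)$. Extending $\ell$ by zeros, we have $F(x,\ell)=O((1+U)\|d\|+\nu)$. This gives (b), as $F$ is a local diffeomorphism.

In (c), the matrix $(D+B)^{-1}$ lies between two positive multiples of $(D+I)^{-1}$, whose largest entry is $\Theta(\pi)$. Since every component of $\lambda^*$ is positive, $\lambda^{*T}(D+B)^{-1}\lambda^*=\Theta(\pi)$. By (4.9),

$$v=-(D+B)^{-1}\lambda^*+O(h+\pi\|r\|).$$

Both $\|r\|$ and $h/\pi=\max(h,\nu/h)$ are as small as we please when $\mathcal B$ is small and $Y_0$ is large. This proves the claims about $v$. The claim about $d$ follows from (4.9), because $\nu\le h=O(\|x-x^*\|)$. ∎

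For a sequence of standard steps $x_{k+1}=x_k+\alpha_kd_k$, a subscript $k$ denotes evaluation at $x_k$, and $s_k=\alpha_k\|d_k\|$.

**Lemma 4.6.** *Let $Y\ge Y_0$ and $\|x_0-x^*\|=O(\rho)$, with $\rho$ sufficiently small. Suppose that $U_k\le1$ and $h_k\ge Y\nu$ for $k<N$. Then, whatever the steplengths,*

$$h_k-h_{k+1}\ge\alpha_k\pi_k/C\quad(k<N),\qquad\sum_{k<N}\alpha_k=O(\rho+1/Y),\qquad\sum_{k<N}s_k=O(\rho).\tag{4.10}$$

*The constants are independent of $Y$ and $N$.*

**Proof.** By induction on $N$, we may suppose that $x_k\in\mathcal B$ for $k<N$. The first estimate follows from Lemma 4.5(c) and the concavity of $h$. It gives $\alpha_k\le C(h_k-h_{k+1})(1+\nu/h_k^2)$. As the $h_k$ are positive and decreasing,

$$\sum_{k<N}\frac{h_k-h_{k+1}}{h_k^2}\le\sum_{k<N-1}\Big(\frac1{h_{k+1}}-\frac1{h_k}\Big)+\frac1{h_{N-1}}\le\frac2{Y\nu}.$$

Together with $h_0=O(\rho)$, this proves the second estimate.

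Now let $L_k=\|x_0-x^*\|+\sum_{i<k}s_i$. By Lemma 4.5(c) and the first estimate,

$$L_{k+1}\le(1+C\alpha_k)L_k+C(h_k-h_{k+1}).$$

Hence $L_N\le(L_0+Ch_0)\exp(C\sum_k\alpha_k)=O(\rho)$. ∎

### 4.5 A lower bound for all steplengths

**Proposition 4.7.** *Fix $\gamma>0$, and let $\rho=\|x_0-x^*\|$ be sufficiently small. Suppose that $\|Z^TQ(x_0-x^*)\|\ge\gamma\rho$ and $\nu=O(\rho^2)$. Then every sequence of standard steps from $x_0$ to a $\nu$-acceptable point contains $\Omega(\rho^2/\nu)$ steps.*

**Proof.** Let $\phi=\min_{i\in\mathcal C}c_i=\nu/U$. We first show that the iterates reach the boundary far from $x^*$.

Suppose that $\phi_k>Y\nu$ for $k<N$, where $Y$ is large. Then $U_k<1/Y$, and Lemma 4.6 applies with $Y\min_{i\in\mathcal A}\lambda_i^*$ in place of $Y$. At these iterates

$$G=Q+O(\rho+1/Y),\qquad AZ=O(\rho),\qquad r=O(\rho),\qquad\ell=O(1).$$

Multiplying (4.5) by $\alpha_kZ^T$, we obtain

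$$Z^TQ(x_{k+1}-x_k)=O\big(\alpha_k\rho+(\rho+1/Y)s_k\big).$$

By (4.10), the sum of these changes is $O(\rho(\rho+1/Y))$. Fix $Y$ so large that this is at most $\gamma\rho/2$ for all small $\rho$. Then $\|x_N-x^*\|=\Theta(\rho)$.

By (2.1), every $\nu$-acceptable point is within $O(\nu)$ of $x^*$. The sequence must therefore contain a first iterate at which $\phi\le Y\nu$, and the distance $\bar\rho$ of this iterate from $x^*$ is $\Theta(\rho)$. Renumber so that it is $x_0$.

We next bound the progress which can be made along the boundary. Suppose that

$$\phi_k\le2Y\nu\quad\text{and}\quad\|x_k-x_0\|\le\bar\rho/2.\tag{4.11}$$

Then $1+U_k=O(\nu/\phi_k)$, and Lemma 4.5(b) gives $\phi_k=O(\nu\|d_k\|/\bar\rho)$. If $i\in\mathcal C$ attains $\phi_k$, then (4.5) and Lemma 4.5(a) give $v_i=O(\phi_k)$. The strong concavity of $c_i$ now shows that

$$\phi_{k+1}+\tfrac12\beta s_k^2\le\phi_k+\alpha_kv_i\le\phi_k+K\nu s_k/\bar\rho,\tag{4.12}$$

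for a constant $K$ which we may take to be at least $2Y$.

Let $L=Y\bar\rho/K\le\bar\rho/2$. The remaining steps have total length at least $\bar\rho-O(\nu)\ge L$, so there is a first $N$ for which $S=\sum_{k<N}s_k\ge L$. By (4.12) and induction, (4.11) holds for every $k<N$. Summing (4.12), and using $\phi_N>0$, we find that

$$\tfrac12\beta\sum_{k<N}s_k^2\le Y\nu+K\nu S/\bar\rho\le2K\nu S/\bar\rho.$$

The Cauchy-Schwarz inequality gives $S^2\le N\sum_ks_k^2$, and hence

$$N\ge\frac{\beta S\bar\rho}{4K\nu}\ge\frac{\beta Y}{4K^2}\,\frac{\bar\rho^2}{\nu}.\qquad∎$$

**Proof of Theorem 3.1(iii).** By Lemma 4.2, the point at which the standard steps begin satisfies the hypotheses of Proposition 4.7, with $\rho\ge\gamma\mu^{j+1}$. ∎

### 4.6 A linesearch which attains the bound

Consider the rule which selects the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which

$$c_i(x+\alpha d)\ge\tfrac12c_i(x)\quad(i=1,\dots,m),\qquad\Psi(x+\alpha d,\nu)\le\Psi(x,\nu)+\tfrac14\alpha\,d^T\nabla_x\Psi(x,\nu).\tag{4.13}$$

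During a first phase, which ends as soon as $h<Y\nu$, we also require that

$$\alpha\|d\|\le\nu/\rho.\tag{4.14}$$

**Proposition 4.8.** *Let $Y$ be a sufficiently large constant, and let $\rho\ge\nu$ be sufficiently small. Suppose that $\|x_0-x^*\|=O(\rho)$ and $c_i(x_0)=\Theta(\rho)$ for $i\in\mathcal A$. Then standard steps with the above rule reach a $\nu$-acceptable point in $O(\rho^2/\nu+\log(1/\nu))$ steps.*

**Proof.** We begin by bounding the steplengths from below. The feasible set is compact, so the third derivatives of $f$ and the $c_i$ are bounded on it. Each of $\|z\|^2/\nu$, $(a_i^Tz/c_i)^2$ and, for strongly concave $c_i$, $\|z\|^2/c_i$ is $O(z^T\nabla_{xx}\Psi\,z/\nu)$. Term-by-term differentiation then shows that $K\Psi(\cdot,\nu)/\nu$ is standard self-concordant, for some $K$ independent of $\nu\le1$.

Let $\Delta=(Kd^T\nabla_{xx}\Psi\,d/\nu)^{1/2}$ be its Newton decrement. We use the following consequences of self-concordance (Nesterov, 2004, Section 4.1).

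- If $\alpha\Delta<1$, then $x+\alpha d$ is strictly feasible, and $K\Psi/\nu$ changes by at most $-\alpha\Delta^2+\alpha^2\Delta^2/(2(1-\alpha\Delta))$.
- If $\Delta\le\frac14$, a unit step reduces the decrement to at most $2\Delta^2$. Moreover, $x-x(\nu)$ is then $O(\Delta)$ in the norm defined by the Hessian of $K\Psi/\nu$ at $x(\nu)$.

By concavity, the first condition in (4.13) holds whenever $x+2\alpha d$ is feasible. Thus (4.13) holds for $\alpha\le1/(2+2\Delta)$, and also for $\alpha=1$ when $\Delta\le\frac14$. It follows that each accepted step satisfies

$$\alpha_k\ge\frac1{4(1+\Delta_k)}\qquad\text{or, in the first phase only,}\qquad s_k\ge\frac\nu{2\rho}.\tag{4.15}$$

Suppose that the first phase is not empty. We claim that, for a suitable constant $\epsilon\le1$, we have $u_i\le\epsilon$ for $i\in\mathcal A$ during this phase and at its end. Initially $u_i=O(\nu/\rho)=O(1/Y)$, because $Y\nu\le h_0=O(\rho)$.

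If the claim holds for $k<N$, Lemma 4.6 applies, and (4.14) gives $\sum_{k<N}s_k^2=O(\nu)$. By (4.5) and Lemma 4.5(a), step $k$ decreases $c_i$ by at most $O(\alpha_kc_i^2/\nu+s_k^2)$. In view of (4.13), it increases $u_i$ by at most $O(\alpha_k+\epsilon^2s_k^2/\nu)$. Hence

$$u_i(x_N)\le C(\rho+1/Y+\epsilon^2).$$

The claim follows on taking $\epsilon=\min(1,1/(2C))$, and then $Y$ large and $\rho$ small.

We may now count the steps in the first phase. By Lemma 4.5(c),

$$d^T\nabla_{xx}\Psi\,d=-r^Td-(\lambda^*-u)^Tv=O(\pi+\rho^2).$$

By (4.15), each step is therefore of at least one of three kinds, which we count using (4.10).

1. Steps with $s_k\ge\nu/(2\rho)$. There are $O(\rho^2/\nu)$ of these.
2. Steps with $\alpha_k=\Omega(1/(1+\rho/\sqrt\nu))$. There are $O(1+\rho/\sqrt\nu)$ of these.
3. Steps with $\alpha_k=\Omega(\sqrt{\nu/\pi_k})$. Each reduces $h$ by $\Omega(\min(\sqrt\nu,h_k))$, so there are $O(\rho/\sqrt\nu+\log(1/\nu))$ of these.

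When the first phase ends, whether or not it is empty, we have $\|x-x^*\|=O(\rho)$, $h=O(\nu)$ and $c_i(x(\nu))/c_i(x)=O(1)$ for all $i$. Moreover, $f(x)-f(x^*)=h+O(\rho^2)$ and $f(x(\nu))\ge f(x^*)$. Thus

$$\Psi(x,\nu)-\Psi(x(\nu),\nu)=O(\nu+\rho^2).$$

By (4.13) and (4.15), each later step with $\Delta>\frac14$ reduces $K\Psi/\nu$ by at least $1/320$. There are consequently $O(1+\rho^2/\nu)$ such steps. Once $\Delta\le\frac14$, unit steps are accepted, and Lemma 4.3 shows that $O(\log\log(1/\nu))$ of them give a $\nu$-acceptable point. ∎

**Proof of Theorem 3.1(ii).** Apply Lemma 4.1 with $\theta$ a large fixed multiple of $\mu$. The resulting point satisfies the hypotheses of Proposition 4.8, with $\rho=\Theta(\mu^{j+1})$. It remains to note that $\log(1/\nu)\le\mu^{2j+2}/\nu+(2j+2)\log(1/\mu)$. ∎

## 5 An example

Consider a strictly convex quadratic minimized over a Euclidean ball, with a positive multiplier at the solution. After translation and scaling, the problem takes the form

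$$\text{minimize}\quad a^Tx+\tfrac12x^TQx\quad\text{subject to}\quad a^Tx-\tfrac12\|x\|^2\ge0,\tag{5.1}$$

where $\|a\|=1$ and $Q$ is positive definite. Here $x^*=0$, $\lambda^*=1$ and $W=Q+I$, and AS1–AS4 hold.

**Proposition 5.1.** *Problem (5.1) satisfies AS5($j$) if $a$ has nonzero components in at least $j+2$ distinct eigenspaces of $Q$.*

**Proof.** The first block of $J_*(z,l)$ is $Wz-la$. Hence $\dot x=\dot\lambda W^{-1}a$, and $\dot\lambda\ne0$ because $a^T\dot x=1$. The first blocks of $F_{x\lambda}[z,\dot\lambda]$ and $F_{xx}[z,\dot x]$ are $\dot\lambda z$ and $0$. Thus $E(t)z$ differs from $\dot\lambda W^{-1}z$ by a multiple of $W^{-1}a$.

The product applied to $\dot x$ in AS5($j$) therefore gives a vector

$$w=\sum_{k=1}^{j+1}\gamma_kW^{-k}a.$$

The coefficients are not all zero, since each factor either raises the degree in $W^{-1}$ by exactly one or is a nonzero multiple of $I$.

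If $Z^TQw=0$, then $Qw=\gamma_0a$ for some $\gamma_0$. The polynomial

$$s\sum_{k=1}^{j+1}\gamma_k(s+1)^{j+1-k}-\gamma_0(s+1)^{j+1}$$

then vanishes at $j+2$ distinct eigenvalues of $Q$, and so vanishes identically. Setting $s=0$ gives $\gamma_0=0$. Hence every $\gamma_k$ is zero, which is a contradiction. ∎

The condition holds for almost all $Q$ and $a$ when $n\ge j+2$. Table 1 shows the consequences of Theorem 3.1 when $a$ has components in at least four eigenspaces.

| new parameter | no alternative step | one alternative step | two alternative steps |
|---|---|---|---|
| $\nu=\mu^{3/2}$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\nu=\mu^3$ | $\Theta(\mu^{-1})$ | $O(1)$ | $O(1)$ |
| $\nu=\mu^5$ | $\Theta(\mu^{-3})$ | $\Theta(\mu^{-1})$ | $O(1)$ |
| $\nu=\mu^7$ | $\Theta(\mu^{-5})$ | $\Theta(\mu^{-3})$ | $\Theta(\mu^{-1})$ |

Table 1: The least number of Newton steps for (5.1), with $\kappa$ small, as $\mu\to0$.

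## 6 Conclusions

The standard Newton step has two defects following a reduction of the barrier parameter. The first, its infeasibility, can be overcome by steplengths alone. Under AS1–AS3, Theorem 3.1(i) with $j=0$ may be applied at every outer iteration with any fixed $p\in(1,2)$. This gives local superlinear convergence, at a bounded cost per outer iteration, without extrapolation and without a linear objective function.

The second defect is that the step heads for the wrong point on the boundary. On the problems covered by Theorem 3.1(iii), no linesearch repairs this. Each of the $j$ alternative steps raises the critical exponent by two and, beyond that exponent, reduces the optimal cost of the whole inner iteration by a factor of order $\mu^2$.

The lower bound needs a curved constraint and a very large reduction in $\mu$. It therefore does not conflict with the experiments of Conn *et al.* (1994) on bound-constrained problems, where further alternative steps were of no benefit. Nor do we suggest that these steplengths compete with primal-dual methods, which update the multipliers at every step. At the critical exponent $p=2j+2$ itself, our bounds differ by a factor of $\log(1/\mu)$. We have not treated shifted barrier functions or degenerate minimizers.
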